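\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A\!\!}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hS}{\hat S}
\newcommand{\map}{\mathsf{T}}
\newcommand{\mf}{\mathsf{h}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\omp}{\omega_{\mathsf{p}}}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\FedMM}{\texttt{FedMM}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Federated Majorize-Minimization without a Noise Floor:\\ Sharp Rates under Euclidean Projection}
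\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies \FedMM, the federated Majorize-Minimization algorithm of Dieuleveut, Fort, Hegazy and Wai. Their convergence bound has a noise term that vanishes neither with the number of rounds nor with the step size. It also requires a projection in a non-degenerate metric derived from the model, which excludes dictionary learning. We remove these restrictions without changing the algorithm. With the Euclidean projection, a fixed batch size and weaker assumptions, the mean squared residual after $T$ rounds is
$O\big((1+\omp n^{-1/3})/T+\sqrt{(1+\omp)\sigma^2/(nT)}\big)$.
Here $n$ is the number of agents, $\sigma^2$ is the oracle variance, and $\omp$ measures compression and partial participation. The first term improves on the earlier $(1+\omp^{3/2}n^{-1/2})/T$, and both terms are tight for \FedMM. We then allow the mean field to be discontinuous. The worst-case rate under Euclidean projection becomes exactly $T^{-1/3}$, and $T^{-1/2}$ is recovered if the projection set leaves a margin around the statistics. Finally, we derive rates for federated dictionary learning with Lasso or elastic-net codes.
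\end{abstract}

\section{Introduction}

We consider $n$ agents who cooperate through a server to solve
\begin{equation}\label{eq:opt}
\argmin_{\theta\in\R^d}\ W(\theta):=\sum_{i=1}^n\mu_if_i(\theta)+g(\theta),
\qquad f_i(\theta):=\E_{Z\sim\pi_i}[\ell(Z,\theta)].
\end{equation}
The weights $\mu_i$ are positive and sum to one. The penalty $g$ is convex, proper and lower semicontinuous, with domain $\Theta$. The function $W$ is bounded below and need not be convex. No relation is assumed between the distributions $\pi_i$.

A Majorize-Minimization (MM) method repeatedly minimizes a tangent upper bound on $W$. In proximal gradient descent, Expectation Maximization (EM) and dictionary learning, this upper bound is affine in a statistic $s$ that lies in a convex set $\cS\subseteq\R^q$. \citet{dfhw} used this structure to design \FedMM, in which the server averages compressed statistics and seeks a root of a mean field $\mf$ on $\cS$. Compression and control variates can push the average out of $\cS$, so the server must project it back.

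The projection is costly in their analysis. For a constant step size and fixed model constants, their Theorem~1 bounds the mean squared residual after $T$ rounds by
\begin{equation}\label{eq:old}
O\Big(\frac{1+\omp^{3/2}n^{-1/2}}{T}+\frac{(1+\omp)\sigma^2}{n}\Big).
\end{equation}
The second term is a noise floor. Moreover, the theorem needs the projection to be taken in a metric $\B(s)$ derived from the model, and this metric must be uniformly positive definite. The authors list the bias and the geometry of the projection among the challenges of the analysis. They note that $\B(s)$ is singular in dictionary learning, and they use the Euclidean projection in their experiments.

Our analysis rests on one observation:
\begin{center}
\emph{The noise-free MM dynamics never leaves $\cS$, so a projection can only bring\\ the algorithm closer to a trajectory that follows this dynamics.}
\end{center}
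It leads to three results.
\begin{itemize}
\item Theorem~\ref{thm:main} covers the Euclidean projection. It needs neither the existence of $\B(s)$ nor a bounded mean field, and it replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
O\Big(\frac{1+\omp n^{-1/3}}{T}+\sqrt{\frac{(1+\omp)\sigma^2}{nT}}\Big).
\end{equation}
It also gives almost sure convergence of the residual. Proposition~\ref{prop:lb1} shows that \eqref{eq:new} is tight for \FedMM.
\item Theorem~\ref{thm:B} keeps the assumptions, projection and step sizes of \citet{dfhw}. It removes the floor and worsens no term of their inequality.
\item Theorem~\ref{thm:disc} and Proposition~\ref{prop:lb2} treat discontinuous mean fields. There the choice of the projection does affect the rate.
\end{itemize}

\paragraph{Outline} Sections~\ref{sec:surr} and~\ref{sec:algo} recall the framework and the algorithm, and Section~\ref{sec:related} reviews earlier work. The results are stated in Section~\ref{sec:theory} and applied to dictionary learning in Section~\ref{sec:dl}. The proofs are in the appendices.

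\paragraph{Notations} We write $\ps{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean (or Frobenius) scalar product and norm. For a symmetric matrix $\B\succeq0$, set $\ps{a}{b}_\B:=a^\top\B b$ and $\|a\|^2_\B:=\ps{a}{a}_\B$. For $\B\succ0$, $\Pi(\cdot,\B)$ is the projection onto $\cS$ in the norm $\|\cdot\|_\B$. The index $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the algorithm. By convention $1/0=+\infty$.

\section{Linearly Parameterized Surrogates}\label{sec:surr}

The framework is that of \citet{dfhw}. We are given a closed convex set $\cS\subseteq\R^q$ and measurable maps $\psi:\Theta\to\R$, $\phi:\Theta\to\R^q$ and $\bar s_i:\Theta\to\cS$. In applications, $\bar s_i(\theta)=\E_{\pi_i}[\bar S(Z,\theta)]$ is the expectation of an $\cS$-valued statistic. Set
\[
\bar s:=\sum_{i=1}^n\mu_i\bar s_i,\qquad U(\theta,s):=g(\theta)+\psi(\theta)-\ps{s}{\phi(\theta)}.
\]
The next two conditions are in force throughout.
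\begin{description}
\item[\textsf{MM-1}:] $W(\theta')-W(\theta)\le U(\theta',\bar s(\theta))-U(\theta,\bar s(\theta))$ for all $\theta,\theta'\in\Theta$.
\item[\textsf{MM-2}:] for each $s\in\cS$, $U(\cdot,s)$ has a unique minimizer $\map(s)$, and $\map$ is measurable.
\end{description}
For $s\in\cS$, define
\begin{gather*}
P(s):=\bar s(\map(s)),\qquad \mf(s):=P(s)-s,\qquad \mf_i(s):=\bar s_i(\map(s))-s,\\
m(s):=\phi(\map(s)),\qquad \cW(s):=W(\map(s))-\inf W .
\end{gather*}
The map $P$ is one exact MM iteration, and its fixed points are the roots of the \emph{mean field} $\mf$. Note that $P(\cS)\subseteq\cS$.

We compare two statistics through
\begin{align}
J(s,s')&:=\ps{s'-s}{m(s')-m(s)}\nonumber\\
&=\big[U(\map(s'),s)-U(\map(s),s)\big]+\big[U(\map(s),s')-U(\map(s'),s')\big].\label{eq:J}
\end{align}
Both brackets are nonnegative by \textsf{MM-2}, so each is at most $J(s,s')$. Since $U(\cdot,P(s))=U(\cdot,s)-\ps{\mf(s)}{\phi(\cdot)}$, \textsf{MM-1} gives
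\begin{equation}\label{eq:basic}
\cW(s')\le\cW(s)-\ps{\mf(s)}{m(s')-m(s)}+J(s,s'),\qquad s,s'\in\cS .
\end{equation}
This inequality is also the starting point of \citet{dfhw}.

\section{The \FedMM\ Algorithm}\label{sec:algo}

Fix step sizes $\gamma_t\in(0,1]$, a parameter $\alpha\ge0$, an initial statistic $\hS_0\in\cS$ and initial control variates $V_{0,i}\in\R^q$. We take these to be deterministic; random initial values are handled by conditioning.

At round $t+1$, the server sends $\hS_t$ and $\map(\hS_t)$ to a random set $\mathcal A_{t+1}$ of agents, which contains each agent with probability $\pp$. An active agent $i$ draws an estimate $\mathsf S_{t+1,i}$ of $\bar s_i(\map(\hS_t))$ and compresses its message with a random operator $Q_{t+1,i}$. With $\Qt_{t+1,i}:=\pp^{-1}\mathbf 1\{i\in\mathcal A_{t+1}\}\,Q_{t+1,i}$, the algorithm reads
\begin{equation}\label{eq:algo}
\begin{aligned}
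\Delta_{t+1,i}&=\mathsf S_{t+1,i}-\hS_t-V_{t,i},&
V_{t+1,i}&=V_{t,i}+\alpha\,\Qt_{t+1,i}(\Delta_{t+1,i}),\\
H_{t+1}&=\sum_{i=1}^n\mu_i\big(V_{t,i}+\Qt_{t+1,i}(\Delta_{t+1,i})\big),\quad&
\hS_{t+1}&=\Pi(\hS_t+\gamma_{t+1}H_{t+1},\B_t).
\end{aligned}
\end{equation}
The estimates of inactive agents are never used and need not be computed. The server keeps track of $\sum_i\mu_iV_{t,i}$ from the messages it receives. We denote by $\F_t$ the history up to the end of round $t$.

\section{Projection and Compression within MM: Related Works}\label{sec:related}

\paragraph{Federated EM and stochastic MM.} When $\cS=\R^q$, no projection is needed. In that case \citet{fedem} obtained a bound without a floor, with the first term of \eqref{eq:old}. They assume that $\cW$ has a Lipschitz gradient equal to $-\B(s)\mf(s)$, where $\B(s)$ is uniformly positive definite. The centralized methods of \citet{mairal} and \citet{lyu} form convex combinations of surrogates and do not need a projection either. To our knowledge, Theorem~1 of \citet{dfhw} is the only earlier guarantee for \eqref{eq:algo} on a constrained set $\cS$.

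\paragraph{Projected stochastic approximation.} A floor similar to that of \eqref{eq:old} appears in the analysis of projected stochastic gradient by \citet{glz}. \citet{dd} removed it by means of the Moreau envelope. Their argument uses that the drift is a gradient in the metric of the projection, whereas $\mf$ is in general not a Euclidean gradient. Non-gradient drifts are treated by \citet{karimi} without projection, and by \citet{bm} asymptotically. \citet{sbm} obtain rates for projected schemes from the Lipschitz continuity of a Skorokhod map and a quantitative Lyapunov decrease condition.

\paragraph{Composite optimization.} With quadratic surrogates, $\cS=\R^d$, a single always active agent and no compression, \eqref{eq:algo} is the normal map method of \citet{qjm}. They prove floor-free bounds and almost sure convergence. Our function $\Phi$ below is the MM analogue of the merit function they use, and we take from them the idea of adding the squared residual to the objective. \citet{fednmap} prove a linear speedup for composite federated problems, and \citet{qiu26} study compressed proximal methods. These works concern gradient surrogates, for which the statistic is unconstrained.

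\paragraph{Compression and partial participation.} The control variates in \eqref{eq:algo} come from \texttt{DIANA} \citep{diana}. For a method of this family on smooth unconstrained problems, \citet{cofig} obtain, in our notation, the factor $1+(1+\omp)(n^{-1/3}+\sqrt{(1+\omega)/n})$ in front of $1/T$. The bound \eqref{eq:new} does not have the last of these terms. On such problems and with exact gradients, different algorithms that compress differences of gradients reach $1+\omp/\sqrt n$ \citep{marina,cofig}. Proposition~\ref{prop:lb1} shows that \FedMM\ does not.

\paragraph{Proof techniques.} Auxiliary sequences are a standard tool \citep[see e.g.][]{mania}. Ours is tied to the iterates by a feedback term, in the manner of an observer \citep{luenberger}. The use of an inner ball to bound the total size of the projections goes back to the work of \citet{tanaka} on reflected diffusions.

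\section{Theoretical Analysis}\label{sec:theory}

\paragraph{Oracles, compression and participation.} The assumptions on the randomness are those of \citet{dfhw}.

\begin{assumption}\label{A:oracle}
Given $\F_t$, the estimates $\mathsf S_{t+1,1},\dots,\mathsf S_{t+1,n}$ are independent, $\mathsf S_{t+1,i}$ has mean $\bar s_i(\map(\hS_t))$, and $\E[\|\mathsf S_{t+1,i}-\bar s_i(\map(\hS_t))\|^2\mid\F_t]\le\sigma_i^2$.
\end{assumption}

\begin{assumption}\label{A:comp}
For all $x\in\R^q$, $\E[Q_{t+1,i}(x)]=x$ and $\E\|Q_{t+1,i}(x)-x\|^2\le\omega\|x\|^2$. Each agent is active with probability $\pp\in(0,1]$. The compressors and activity indicators of round $t+1$ are mutually independent, and independent of $(\F_t,\mathsf S_{t+1,1},\dots,\mathsf S_{t+1,n})$.
\end{assumption}

\paragraph{Model.} The main theorem uses the next two assumptions.

\begin{assumption}\label{A:lip}
Each $\mf_i$ is $L_i$-Lipschitz on $\cS$.
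\end{assumption}

\begin{assumption}\label{A:J}
There exist $C,\Lambda>0$ such that, for all $s,s'\in\cS$,
\[
\|m(s')-m(s)\|^2\le C\,J(s,s'),\qquad \|P(s')-P(s)\|^2\le\Lambda\,J(s,s').
\]
\end{assumption}

In place of A\ref{A:J}, \citet{dfhw} assume both of the following.

\begin{assumption}\label{A:smooth}
The field $\mf$ is bounded. There exist constants $C_\star,C_{\star\star},v_{\max}$ and a measurable family of symmetric matrices $0\preceq\B(s)\preceq v_{\max}\Id$ such that, for all $s,s'\in\cS$,
\[
\|m(s')-m(s)-\B(s)(s'-s)\|\le C_\star\|s'-s\|^2,\qquad J(s,s')\le C_{\star\star}\|s'-s\|^2 .
\]
\end{assumption}

\begin{assumption}\label{A:vmin}
There exists $v_{\min}>0$ such that $\B(s)\succeq v_{\min}\Id$ for all $s\in\cS$.
\end{assumption}

Appendix~\ref{app:ex} shows that A\ref{A:lip}, A\ref{A:smooth} and A\ref{A:vmin} together imply A\ref{A:J}. The converse fails. If $\map$ and $\phi$ are differentiable, then $\B(s)$ has rank at most $d$ at interior points of $\cS$, so A\ref{A:vmin} fails there whenever $q>d$. By contrast, A\ref{A:lip} and A\ref{A:J} hold as soon as the surrogates are uniformly strongly convex and the maps $\phi$ and $\bar s_i$ are Lipschitz.

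\paragraph{Finite time analysis with the Euclidean projection.} Set
\begin{gather*}
\omp:=\frac{1+\omega}{\pp}-1,\qquad \sigma^2:=n\sum_{i=1}^n\mu_i^2\sigma_i^2,\qquad L^2:=n\sum_{i=1}^n\mu_i^2L_i^2,\\
G_t:=\sum_{i=1}^n\mu_i^2\|V_{t,i}-\mf_i(\hS_t)\|^2,\qquad \Sigma_1:=\sum_{t=1}^T\gamma_t,\qquad \Sigma_2:=\sum_{t=1}^T\gamma_t^2 .
\end{gather*}
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume A\ref{A:oracle} to A\ref{A:J}. Set $\kappa:=\max(1,\sqrt{C\Lambda})$ and $\Phi(s):=\|\mf(s)\|^2+8\Lambda\cW(s)$. Run \FedMM\ with $\B_t=\Id$, $\alpha\in(0,1/(1+\omp)]$ and nonincreasing step sizes such that
\begin{equation}\label{eq:step}
\gamma_1\le\bar\gamma:=\min\Big\{\frac1{2\kappa},\ \frac1{15\kappa}\Big(\frac{n\alpha^2}{\omp L^2}\Big)^{1/3},\ \frac{\kappa n}{40\,\omp L^2}\Big\}.
\end{equation}
(A) For every $T\ge1$,
\[
\sum_{t=0}^{T-1}\gamma_{t+1}\E\|\mf(\hS_t)\|^2\le3\Phi(\hS_0)+176\,\kappa^3\Big(\frac{4\omp\gamma_1^2}{\alpha}G_0+(1+5\omp)\frac{\sigma^2}{n}\Sigma_2\Big).
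\]
(B) If $\sum_{t\ge1}\gamma_t=\infty$ and $\sum_{t\ge1}\gamma_t^2<\infty$, then $\mf(\hS_t)\to0$ almost surely.
\end{theorem}

For a constant step size $\gamma$, dividing by $\gamma T$ gives the following.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}, take $\alpha=1/(1+\omp)$ and $V_{0,i}=\mf_i(\hS_0)$. Let $\Phi_0>0$ be an upper bound on $\Phi(\hS_0)$, and take $\gamma_t=\min\{\bar\gamma,\sqrt{n\Phi_0/(\kappa^3(1+\omp)\sigma^2T)}\}$. Then, for a universal constant $c_0$,
\[
\E\|\mf(\hS_\tau)\|^2\le c_0\frac{\Phi_0}{T}\Big(\kappa+\kappa L^{2/3}\frac{1+\omp}{n^{1/3}}+\frac{L^2\omp}{\kappa n}\Big)+c_0\sqrt{\frac{\kappa^3\Phi_0(1+\omp)\sigma^2}{nT}} .
\]
For fixed $\kappa$, $L$ and $\Phi_0$, this is \eqref{eq:new}.
\end{corollary}

\textit{(Convergence criterion).} \citet{dfhw} control $\gamma_{t+1}^{-2}\|\Pi(\hS_t+\gamma_{t+1}\mf(\hS_t),\B_t)-\hS_t\|^2_{\B_t}$ with $\B_t=\B(\hS_t)$. The point $\hS_t+\gamma_{t+1}\mf(\hS_t)$ already lies in $\cS$. Their criterion therefore equals $\|\mf(\hS_t)\|^2_{\B(\hS_t)}$, which is at most $v_{\max}\|\mf(\hS_t)\|^2$.

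\textit{(Sample cost).} The floor in \eqref{eq:old} can be lowered to $\epsilon$ with batches of size about $(1+\omp)\sigma^2/(n\epsilon)$, where $\sigma^2$ is the variance for one example. The number of rounds times the batch size is then of order $(1+\omp^{3/2}n^{-1/2})(1+\omp)\sigma^2/(n\epsilon^2)$. Corollary~\ref{cor:rate} uses batches of size one and, for small $\epsilon$, removes the first factor.

\textit{(Initial control variates).} Exact initialization is not essential. For a constant step size, an arbitrary $V_{0,i}$ adds $704\kappa^3\omp\gamma G_0/(\alpha T)$ to the bound.

\textit{(Tightness).} No other constant step size or admissible $\alpha$ improves the order in \eqref{eq:new}. The proof is in Appendix~\ref{app:lb}.

\begin{proposition}\label{prop:lb1}
Let $n\ge2$, $\omega\ge0$, $\pp\in(0,1]$, $\sigma\ge0$, $T\ge8(1+\omp)$, $\alpha\in[0,1/(1+\omp)]$ and $\gamma\in(0,1]$. There is an instance of A\ref{A:oracle} to A\ref{A:J} with $C=\Lambda=L=1$, $\Phi(\hS_0)\le5$ and $G_0=0$ on which \FedMM\ with $\gamma_t=\gamma$ satisfies, for a universal $c>0$,
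\[
\E\|\mf(\hS_\tau)\|^2\ge c\,\min\Big\{1,\ \frac{1+\omp n^{-1/3}}{T}+\sqrt{\frac{(1+\omp)\sigma^2}{nT}}\Big\}.
\]
\end{proposition}

\paragraph{The projection in the metric of the model.} The constants of Theorem~\ref{thm:main} are not directly comparable with those of \citet{dfhw}. In their own setting, a separate argument (Appendix~\ref{app:B}) allows a term by term comparison. Set $\bar C:=C_{\star\star}+C_\star\sup_\cS\|\mf\|$.

\begin{theorem}\label{thm:B}
Assume A\ref{A:oracle}, A\ref{A:comp}, A\ref{A:lip}, A\ref{A:smooth} and A\ref{A:vmin}, and set $b:=\bar C/v_{\min}$. Run \FedMM\ with $\B_t=\B(\hS_t)$, $\alpha\in(0,1/(1+\omp)]$ and nonincreasing step sizes such that
\begin{equation}\label{eq:stepB}
2b\gamma_t+64\,\frac{\omp}{\alpha^2}\frac{v_{\max}}{v_{\min}}\frac{L^2}{n}\gamma_t^2\le1 .
\end{equation}
Then
\[
\frac14\sum_{t=0}^{T-1}\gamma_{t+1}\E\|\mf(\hS_t)\|^2_{\B_t}\le\cW(\hS_0)+\frac32\,b\,v_{\max}\Big(\frac{2\omp\gamma_1^2}{\alpha}G_0+(1+4\omp)\frac{\sigma^2}{n}\Sigma_2\Big).
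\]
When $\omp=0$, the terms containing $\omp$ are omitted, $\alpha$ is arbitrary, and neither A\ref{A:lip} nor the monotonicity of the step sizes is needed.
\end{theorem}

Theorem~1 of \citet{dfhw} assumes \eqref{eq:stepB}, and its left-hand side is at most ours. For $\omp>0$, its right-hand side is
\[
\cW(\hS_0)+\frac{4\omp v_{\max}\gamma_1}{\alpha}G_0+2v_{\max}(1+5\omp)\frac{\sigma^2}{n}\Sigma_1 ,
\]
and for $\omp=0$ it is $\cW(\hS_0)+v_{\max}\sigma^2\Sigma_1/n$. Since $b\gamma_t\le1/2$, Theorem~\ref{thm:B} implies both cases. The noise is now multiplied by $\Sigma_2$ instead of $\Sigma_1$.

\paragraph{Discontinuous mean fields.} A\ref{A:lip} and A\ref{A:J} can fail when the statistic comes from an inner problem with several solutions, such as the Lasso. The next result, proved in Appendix~\ref{app:disc}, uses no continuity of the fields $\mf_i$ and allows $\B(s)$ to be singular.

\begin{theorem}\label{thm:disc}
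Assume A\ref{A:oracle}, A\ref{A:comp} and A\ref{A:smooth}, and let $\cS$ have diameter at most $R$. Run \FedMM\ with $\B_t=\Id$, $\alpha\in[0,1/(1+\omp)]$, $\|V_{0,i}\|\le R$ and $\gamma_t\in(0,1]$. For $r>0$, set
\[
\nu^2:=(1+3\omp)\frac{\sigma^2}{n}+4\omp R^2\sum_{i=1}^n\mu_i^2,\qquad
C_r:=\bar C(R^2+\nu^2)+\frac{v_{\max}R\nu^2}{2r}.
\]
(A) If $\cS$ contains a ball of radius $r$, then
\[
\sum_{t=0}^{T-1}\gamma_{t+1}\E\|\mf(\hS_t)\|^2_{\B(\hS_t)}\le\cW(\hS_0)+C_r\Sigma_2+\frac{v_{\max}R^2\nu}{r}\sqrt{\Sigma_2}\,\big(1+2\sqrt{\Sigma_1}\big).
\]
(B) If $\cS$ contains the balls of radius $r$ centered at $\hS_0$ and at every point of $P(\cS)$, then the same bound holds without its last term.
\end{theorem}

Hence $\E\|\mf(\hS_\tau)\|^2_{\B(\hS_\tau)}$ is $O(T^{-1/3})$ in case (A) with $\gamma_t=T^{-2/3}$. It is $O(T^{-1/2})$ in case (B) with $\gamma_t=T^{-1/2}$. The exponent in case (A) cannot be improved (Appendix~\ref{app:lb}).

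\begin{proposition}\label{prop:lb2}
There are a model with $n=1$, $\omp=0$ and $\cS=[0,1]^2$, satisfying A\ref{A:smooth} and A\ref{A:vmin} with a constant matrix $\B$, and a constant $c>0$, with the following property. For all $T\ge2$ and $\gamma\in(0,1]$, there are an initial point and an oracle satisfying A\ref{A:oracle} with $\sigma^2=2$ for which \FedMM\ with $\B_t=\Id$ and $\gamma_t=\gamma$ has $\E\|\mf(\hS_\tau)\|_\B^2\ge c\,T^{-1/3}$.
\end{proposition}

\textit{(Role of the geometry).} On this same model, Theorem~\ref{thm:B} gives the rate $T^{-1/2}$ for the projection in the metric $\B$. The metric can thus improve the exponent when the mean field is discontinuous. Under A\ref{A:lip} and A\ref{A:J}, the Euclidean projection already achieves $T^{-1/2}$.

\section{Federated Dictionary Learning}\label{sec:dl}

Let $\theta\in\R^{p\times K}$, $g(\theta)=\eta\|\theta\|^2$ and
\[
\ell(Z,\theta)=\min_{x\in\R^K}\ \tfrac12\|Z-\theta x\|^2+\lambda_1\|x\|_1+\tfrac{\lambda_2}2\|x\|^2,\qquad \eta,\lambda_1>0,\quad\lambda_2\ge0 .
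\]
The case $\lambda_2=0$ is the objective in the experiments of \citet{dfhw}. Assume that $\|Z\|\le z$ almost surely under each $\pi_i$, for some $z>0$. Let $x=x(Z,\theta)$ be a measurable choice of minimizer. Comparison with $x=0$ gives $\|x\|\le a:=z^2/(2\lambda_1)$.

The statistics are pairs $s=(A,M)$, where $A$ is a symmetric $K\times K$ matrix and $M\in\R^{p\times K}$. We identify the space of such pairs with $\R^q$. Freezing the code $x$ shows that \textsf{MM-1} holds with
\[
\psi=0,\qquad\phi(\theta)=(-\tfrac12\theta^\top\theta,\ \theta),\qquad\bar S(Z,\theta)=(xx^\top,\ Zx^\top).
\]
All values of $\bar S$ lie in the compact convex set
\[
\cS_0:=\{(A,M):A\succeq0,\ \|A\|\le a^2,\ \|M\|\le za\}.
\]
Let $\cS_\eta$ be the set of points within distance $\eta$ of $\cS_0$. On both sets, \textsf{MM-2} holds with $\map(s)=M(A+2\eta\Id)^{-1}$. We measure stationarity by the gradient of the tangent surrogate,
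\[
\mathsf g(\theta):=2\eta\theta+\sum_{i=1}^n\mu_i\E_{\pi_i}\big[(\theta x-Z)x^\top\big].
\]
By \textsf{MM-1}, it equals $\nabla W(\theta)$ wherever $W$ is differentiable.

\begin{corollary}\label{cor:dl}
Assume A\ref{A:oracle} and A\ref{A:comp}. Run \FedMM\ with $\B_t=\Id$, $\hS_0\in\cS_0$, $V_{0,i}=0$ and $\alpha=1/(1+\omp)$. For a suitable constant step size, $\E\|\mathsf g(\map(\hS_\tau))\|^2$ is
\begin{itemize}
\item[(i)] $O(T^{-1/2})$ if $\lambda_2>0$ and $\cS=\cS_0$;
\item[(ii)] $O(T^{-1/3})$ if $\lambda_2=0$ and $\cS=\cS_0$;
\item[(iii)] $O(T^{-1/2})$ if $\lambda_2=0$ and $\cS=\cS_\eta$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:dl}. It needs neither uniqueness of the codes nor a positive lower bound on the spectrum of $A$. The set $\cS_0$ is the cone used by \citet{dfhw}, intersected with norm bounds that every exact statistic satisfies.

\section{Conclusion}

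\FedMM\ converges with a fixed batch size and the Euclidean projection, including on models where the metric $\B(s)$ is singular or does not exist. Its worst-case rate is \eqref{eq:new} under A\ref{A:lip} and A\ref{A:J}, and $T^{-1/3}$ in the setting of Theorem~\ref{thm:disc}(A).

Our lower bounds concern this algorithm, with a constant step size and a uniformly drawn iterate. They are not lower bounds for all methods. We do not know the optimal dependence on $\kappa$, nor whether the rate $T^{-1/3}$ is attained in dictionary learning itself.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Outline of the section}

We build a sequence $Y_t$ that stays in $\cS$ without projection and whose increments are predictable. Proposition~\ref{prop:track} shows that $\hS_t$ stays close to $Y_t$. Proposition~\ref{prop:lyap} gives a Lyapunov inequality along $Y_t$. Proposition~\ref{prop:cv} compares the control variates with $\mf_i(Y_t)$. This target does not carry the noise of the current round, which is why \eqref{eq:step} allows steps of order $n^{1/3}/\omp$. The technical lemmas are in Section~\ref{app:tech}.

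\subsection{Notations}

Set $\xi_{t+1}:=H_{t+1}-\mf(\hS_t)$. In one-step computations, $\gamma$ stands for $\gamma_{t+1}$. In all appendices, sums over $t$ run from $0$ to $T-1$ unless stated otherwise.

By A\ref{A:J} and the Cauchy--Schwarz inequality, $J(s,s')\le C\|s'-s\|^2$. Hence $P$ is $\kappa$-Lipschitz and $\mf$ is $2\kappa$-Lipschitz. Let $\lambda:=2\kappa-1$ and $Y_0:=\hS_0$, and define
\[
e_t:=\hS_t-Y_t,\qquad D_t:=\mf(Y_t)+\lambda e_t,\qquad Y_{t+1}:=Y_t+\gamma D_t .
\]
Since $2\kappa\gamma\le1$, the point
\[
Y_{t+1}=(1-2\kappa\gamma)Y_t+\gamma P(Y_t)+\gamma\lambda\hS_t
\]
is a convex combination of points of $\cS$. So $Y_{t+1}\in\cS$, and $Y_{t+1}$ is $\F_t$-measurable. Finally, set
\[
\mathsf N:=\sum_t\gamma_{t+1}^2\E\|\xi_{t+1}\|^2,\qquad
\mathsf X:=\sum_t\gamma_{t+1}\E\|e_t\|^2,\qquad
\mathsf K:=2\Phi(\hS_0)+88\kappa^3\mathsf N .
\]
By A\ref{A:lip}, Lemma~\ref{lem:noise} and induction on $t$, the vectors $\hS_t$, $Y_t$, $V_{t,i}$ and $\xi_{t+1}$ are square integrable. These three quantities are therefore finite.

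\subsection{Main steps}

\begin{proposition}\label{prop:track}
For all $t\ge0$,
\begin{equation}\label{eq:track}
\E[\|e_{t+1}\|^2\mid\F_t]\le(1-\kappa\gamma)\|e_t\|^2+\gamma^2\E[\|\xi_{t+1}\|^2\mid\F_t].
\end{equation}
Consequently $\kappa\mathsf X\le\mathsf N$.
\end{proposition}

\begin{proof}
The projection is nonexpansive and fixes $Y_{t+1}$. Therefore
\[
\|e_{t+1}\|\le\|\hS_t+\gamma H_{t+1}-Y_{t+1}\|
=\big\|(1-2\kappa\gamma)e_t+\gamma\big(P(\hS_t)-P(Y_t)\big)+\gamma\xi_{t+1}\big\| .
\]
The sum of the first two terms is $\F_t$-measurable and has norm at most $(1-\kappa\gamma)\|e_t\|$. The third term is conditionally centered by Lemma~\ref{lem:noise}. This gives \eqref{eq:track}. For the second claim, take expectations, sum over $t$ and use $e_0=0$.
\end{proof}

\begin{proposition}\label{prop:lyap}
Both $\sum_t\gamma_{t+1}\E\|\mf(\hS_t)\|^2$ and $\sum_t\gamma_{t+1}\E\|D_t\|^2$ are at most $\mathsf K$.
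\end{proposition}

\begin{proof}
Let $J_t:=J(Y_t,Y_{t+1})$. Apply \eqref{eq:basic} to $(Y_t,Y_{t+1})$ and substitute $\mf(Y_t)=(Y_{t+1}-Y_t)/\gamma-\lambda e_t$. By A\ref{A:J},
\[
\cW(Y_{t+1})\le\cW(Y_t)-\Big(\frac1\gamma-1\Big)J_t+\lambda\|e_t\|\sqrt{CJ_t}.
\]
We have $1/\gamma-1\ge1/(2\gamma)$, and the last term is at most $J_t/(4\gamma)+\gamma C\lambda^2\|e_t\|^2$. Thus
\begin{equation}\label{eq:descW}
\cW(Y_{t+1})\le\cW(Y_t)-\frac{J_t}{4\gamma}+\gamma C\lambda^2\|e_t\|^2 .
\end{equation}
Next, the definition of $Y_{t+1}$ gives
\[
\mf(Y_{t+1})=(1-\gamma)\mf(Y_t)+\gamma\Big(\frac{P(Y_{t+1})-P(Y_t)}{\gamma}-\lambda e_t\Big).
\]
By convexity of $\|\cdot\|^2$ and A\ref{A:J},
\begin{equation}\label{eq:desch}
\|\mf(Y_{t+1})\|^2\le(1-\gamma)\|\mf(Y_t)\|^2+\frac{2\Lambda J_t}{\gamma}+2\gamma\lambda^2\|e_t\|^2 .
\end{equation}
Add $8\Lambda$ times \eqref{eq:descW} to \eqref{eq:desch}. The terms in $J_t$ cancel, and $(2+8C\Lambda)\lambda^2\le40\kappa^4$. So
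\[
\Phi(Y_{t+1})\le\Phi(Y_t)-\gamma\|\mf(Y_t)\|^2+40\kappa^4\gamma\|e_t\|^2 .
\]
Since $\Phi\ge0$, we get $\sum_t\gamma_{t+1}\E\|\mf(Y_t)\|^2\le\Phi(\hS_0)+40\kappa^4\mathsf X$. Both $\mf(\hS_t)$ and $D_t$ are within $2\kappa\|e_t\|$ of $\mf(Y_t)$. The two sums in the statement are thus at most $2\Phi(\hS_0)+(80\kappa^4+8\kappa^2)\mathsf X$. By Proposition~\ref{prop:track}, this is at most $\mathsf K$.
\end{proof}

\begin{proposition}\label{prop:cv}
It holds that
\[
\sum_t\gamma_{t+1}^2\E[G_t]\le\frac{4\gamma_1^2}{\alpha}G_0+4\frac{\sigma^2}n\Sigma_2+\frac{8L^2\gamma_1^3}{n\alpha^2}\mathsf K+\frac{10L^2\gamma_1}{n}\mathsf X .
\]
\end{proposition}

\begin{proof}
Let $\Gamma_t:=\sum_i\mu_i^2\|V_{t,i}-\mf_i(Y_t)\|^2$, so that $\Gamma_0=G_0$. We apply \eqref{eq:cv} with the $\F_t$-measurable vector $\zeta=\mf_i(Y_{t+1})$. By A\ref{A:lip} and Young's inequality,
\begin{align*}
\|V_{t,i}-\zeta\|^2&\le(1+\alpha/2)\|V_{t,i}-\mf_i(Y_t)\|^2+(1+2/\alpha)L_i^2\gamma^2\|D_t\|^2,\\
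\|\mf_i(\hS_t)-\zeta\|^2&\le2L_i^2\big(\|e_t\|^2+\gamma^2\|D_t\|^2\big).
\end{align*}
Note that $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$ and $(1-\alpha)(1+2/\alpha)+2\alpha\le2/\alpha$. Multiplying by $\mu_i^2$ and summing over $i$ gives
\[
\E[\Gamma_{t+1}\mid\F_t]\le\Big(1-\frac\alpha2\Big)\Gamma_t+\alpha\frac{\sigma^2}n+\frac{2L^2}{n}\Big(\frac{\gamma^2}{\alpha}\|D_t\|^2+\alpha\|e_t\|^2\Big).
\]
By Lemma~\ref{lem:sum}, Proposition~\ref{prop:lyap} and $\gamma_{t+1}\le\gamma_1$,
\[
\sum_t\gamma_{t+1}^2\E[\Gamma_t]\le\frac{2\gamma_1^2}{\alpha}G_0+2\frac{\sigma^2}n\Sigma_2+\frac{4L^2\gamma_1^3}{n\alpha^2}\mathsf K+\frac{4L^2\gamma_1}{n}\mathsf X .
\]
The claim follows from $G_t\le2\Gamma_t+2L^2\|e_t\|^2/n$.
\end{proof}

\paragraph{Conclusion: proof of (A).} Let $\mathsf N_0:=4\omp\gamma_1^2G_0/\alpha+(1+5\omp)\sigma^2\Sigma_2/n$. Combine \eqref{eq:var} with Propositions~\ref{prop:cv} and~\ref{prop:track}, and then use \eqref{eq:step}:
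\[
\mathsf N\le\mathsf N_0+\frac{8\omp L^2\gamma_1^3}{n\alpha^2}\mathsf K+\frac{10\omp L^2\gamma_1}{n\kappa}\mathsf N
\le\mathsf N_0+\frac{8\,\mathsf K}{3375\,\kappa^3}+\frac{\mathsf N}4 .
\]
Solving for $\mathsf N$ and substituting in the definition of $\mathsf K$ yields
\[
\mathsf K\le2\Phi(\hS_0)+\frac{352}{3}\kappa^3\mathsf N_0+\frac{2816}{10125}\mathsf K .
\]
The last coefficient is below $1/3$, so $\mathsf K\le3\Phi(\hS_0)+176\kappa^3\mathsf N_0$. Proposition~\ref{prop:lyap} concludes the proof. \qed

\paragraph{Proof of (B).} In this paragraph, sums run over all $t\ge0$. By the above, $\mathsf N$ and $\mathsf X$ are bounded uniformly in $T$. So, almost surely,
\[
\sum_t\gamma_{t+1}^2\E[\|\xi_{t+1}\|^2\mid\F_t]<\infty,\qquad\sum_t\gamma_{t+1}\|e_t\|^2<\infty .
\]
We use the theorem of \citet{rs}: if $u_t,w_t\ge0$ are adapted, $\E[u_{t+1}\mid\F_t]\le u_t+w_t$ and $\sum_tw_t<\infty$ almost surely, then $u_t$ converges almost surely. By \eqref{eq:track}, $\|e_t\|^2$ converges. Its limit is zero because $\sum_t\gamma_{t+1}=\infty$.

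By \eqref{eq:descW}, $\sum_tJ_t/\gamma_{t+1}<\infty$ almost surely. Then \eqref{eq:desch} shows that $\|\mf(Y_t)\|^2$ converges and that $\sum_t\gamma_{t+1}\|\mf(Y_t)\|^2<\infty$. Hence $\mf(Y_t)\to0$. Finally, $\|\mf(\hS_t)\|\le\|\mf(Y_t)\|+2\kappa\|e_t\|\to0$. \qed

\subsection{Technical lemmas}\label{app:tech}

The first lemma collects standard estimates \citep{diana,dfhw}. We need \eqref{eq:cv} for an arbitrary predictable target.

\begin{lemma}\label{lem:noise}
Under A\ref{A:oracle} and A\ref{A:comp}, $\E[\xi_{t+1}\mid\F_t]=0$ and
\begin{equation}\label{eq:var}
\E[\|\xi_{t+1}\|^2\mid\F_t]\le(1+\omp)\frac{\sigma^2}n+\omp G_t .
\end{equation}
If $0\le\alpha\le1/(1+\omp)$ and $\zeta$ is $\F_t$-measurable, then
\begin{equation}\label{eq:cv}
\E[\|V_{t+1,i}-\zeta\|^2\mid\F_t]\le(1-\alpha)\|V_{t,i}-\zeta\|^2+\alpha\|\mf_i(\hS_t)-\zeta\|^2+\alpha\sigma_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
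By A\ref{A:comp}, $\E[\Qt_{t+1,i}(x)]=x$ and $\E\|\Qt_{t+1,i}(x)\|^2\le(1+\omp)\|x\|^2$. Work conditionally on $\F_t$. The vectors $\Qt_{t+1,i}(\Delta_{t+1,i})$ are independent. The $i$-th has mean $\delta_i:=\mf_i(\hS_t)-V_{t,i}$ and variance at most $(1+\omp)(\|\delta_i\|^2+\sigma_i^2)-\|\delta_i\|^2$. This proves the first two claims.

Since $\alpha^2(1+\omp)\le\alpha$, the left-hand side of \eqref{eq:cv} is at most the conditional expectation of
\[
\|V_{t,i}-\zeta\|^2+2\alpha\ps{V_{t,i}-\zeta}{\Delta_{t+1,i}}+\alpha\|\Delta_{t+1,i}\|^2
=(1-\alpha)\|V_{t,i}-\zeta\|^2+\alpha\|\mathsf S_{t+1,i}-\hS_t-\zeta\|^2 .
\]
Now apply A\ref{A:oracle}.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\alpha>0$, $u_t\ge0$ and $u_{t+1}\le(1-\alpha/2)u_t+w_t$. If the step sizes are nonincreasing, then $\sum_t\gamma_{t+1}^2u_t\le\frac2\alpha\big(\gamma_1^2u_0+\sum_t\gamma_{t+1}^2w_t\big)$.
\end{lemma}

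\begin{proof}
We have $\frac\alpha2u_t\le u_t-u_{t+1}+w_t$. Summation by parts gives $\sum_t\gamma_{t+1}^2(u_t-u_{t+1})\le\gamma_1^2u_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:B}}\label{app:B}

Under A\ref{A:smooth}, inequality \eqref{eq:basic} gives
\begin{equation}\label{eq:smooth}
\cW(s')\le\cW(s)-\ps{\mf(s)}{s'-s}_{\B(s)}+\bar C\|s'-s\|^2 .
\end{equation}
If $\cS$ is a single point, then $\mf=0$ and there is nothing to prove. Otherwise, letting $s'\to s$ in A\ref{A:smooth} shows that $C_{\star\star}\ge v_{\min}$, so $b\ge1$.

Write $\delta:=\hS_{t+1}-\hS_t$, $H:=H_{t+1}$ and $h:=\mf(\hS_t)$. Nonexpansiveness gives $\|\delta\|_{\B_t}\le\gamma\|H\|_{\B_t}$. The point $\hS_t+h=P(\hS_t)$ belongs to $\cS$. Testing the optimality condition of the projection at this point gives $\ps{\gamma H-\delta}{h-\delta}_{\B_t}\le0$, that is,
\[
-\ps{h}{\delta}_{\B_t}\le-\gamma\ps{h}{H}_{\B_t}+\gamma\ps{H}{\delta}_{\B_t}-\|\delta\|^2_{\B_t}.
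\]
Insert this in \eqref{eq:smooth} and use $\bar C\|\delta\|^2\le b\|\delta\|^2_{\B_t}$:
\begin{align*}
\cW(\hS_{t+1})-\cW(\hS_t)&\le-\gamma\ps{h}{H}_{\B_t}+\gamma\ps{H}{\delta}_{\B_t}+(b-1)\|\delta\|^2_{\B_t}\\
&\le-\gamma\ps{h}{H}_{\B_t}+b\gamma^2\|H\|^2_{\B_t}.
\end{align*}
Set $\mathsf E:=\sum_t\gamma_{t+1}\E\|\mf(\hS_t)\|^2_{\B_t}$ and $\mathsf M:=\sum_t\gamma_{t+1}^2\E\|H_{t+1}\|^2_{\B_t}$. Both are finite, by Lemma~\ref{lem:noise} and induction. Since $\E[H\mid\F_t]=h$ and $\gamma\le1/(2b)$, and by \eqref{eq:var},
\begin{equation}\label{eq:EM}
\mathsf E\le\cW(\hS_0)+b\,\mathsf M,\qquad
\mathsf M\le\frac{\mathsf E}{2b}+v_{\max}\Big((1+\omp)\frac{\sigma^2}n\Sigma_2+\omp\sum_t\gamma_{t+1}^2\E[G_t]\Big).
\end{equation}
If $\omp=0$, these two inequalities imply the theorem.

Let $\omp>0$. Apply \eqref{eq:cv} with $\zeta=\mf_i(\hS_t)$, then Young's inequality with weights $1+\alpha/2$ and $1+2/\alpha\le3/\alpha$. By A\ref{A:lip} and A\ref{A:vmin},
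\[
\E[G_{t+1}]\le\Big(1-\frac\alpha2\Big)\E[G_t]+\frac{3\alpha\sigma^2}{2n}+\frac{3L^2}{\alpha nv_{\min}}\gamma^2\E\|H\|^2_{\B_t}.
\]
Lemma~\ref{lem:sum} then gives
\[
\sum_t\gamma_{t+1}^2\E[G_t]\le\frac{2\gamma_1^2}\alpha G_0+3\frac{\sigma^2}n\Sigma_2+\frac{6L^2\gamma_1^2}{\alpha^2nv_{\min}}\mathsf M .
\]
Substitute this in \eqref{eq:EM}. By \eqref{eq:stepB}, the resulting coefficient of $\mathsf M$ on the right is at most $6/64<1/3$. Hence
\[
b\,\mathsf M\le\frac34\mathsf E+\frac32b\,v_{\max}\Big(\frac{2\omp\gamma_1^2}\alpha G_0+(1+4\omp)\frac{\sigma^2}n\Sigma_2\Big).
\]
The first inequality of \eqref{eq:EM} concludes the proof. \qed

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

\paragraph{Reduction to the size of the projections.} We have $\|\mf_i\|\le R$ and $\|\mf\|\le R$. By \eqref{eq:cv} with $\zeta=0$ and induction, $\E\|V_{t,i}\|^2\le R^2+\sigma_i^2$. So $\E[G_t]\le2\sigma^2/n+4R^2\sum_i\mu_i^2$, and \eqref{eq:var} gives $\E\|\xi_{t+1}\|^2\le\nu^2$.

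Let $X_{t+1}:=\hS_t+\gamma H_{t+1}$ and $\varrho_{t+1}:=\hS_{t+1}-X_{t+1}$. The increment $\hS_{t+1}-\hS_t$ equals $\gamma H_{t+1}+\varrho_{t+1}$, and its norm is at most $\gamma\|H_{t+1}\|$. By \eqref{eq:smooth},
\begin{equation}\label{eq:red}
\sum_t\gamma_{t+1}\E\|\mf(\hS_t)\|^2_{\B(\hS_t)}\le\cW(\hS_0)+\bar C(R^2+\nu^2)\Sigma_2+v_{\max}R\sum_t\E\|\varrho_{t+1}\| .
\end{equation}
If $\cS$ contains the ball of radius $r$ centered at a point $y$, then
\begin{equation}\label{eq:ball}
\|\hS_{t+1}-y\|^2+2r\|\varrho_{t+1}\|\le\|X_{t+1}-y\|^2 .
\end{equation}
To see this, recall that $\ps{\varrho_{t+1}}{s-\hS_{t+1}}\ge0$ for all $s\in\cS$. If $\varrho_{t+1}\ne0$, the choice $s=y-r\varrho_{t+1}/\|\varrho_{t+1}\|$ gives $\ps{\varrho_{t+1}}{y-\hS_{t+1}}\ge r\|\varrho_{t+1}\|$. Now expand $\|(\hS_{t+1}-y)-\varrho_{t+1}\|^2$.

\paragraph{An auxiliary sequence.} In this appendix, let
\[
Y_0:=\hS_0,\qquad Y_{t+1}:=(1-\gamma)Y_t+\gamma P(\hS_t)\in\cS,\qquad e_t:=\hS_t-Y_t .
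\]
Then $X_{t+1}=Y_{t+1}+(1-\gamma)e_t+\gamma\xi_{t+1}$, and therefore
\begin{equation}\label{eq:e2}
\E\|e_{t+1}\|^2\le\E\|X_{t+1}-Y_{t+1}\|^2\le(1-\gamma)\E\|e_t\|^2+\gamma^2\nu^2 .
\end{equation}
Summing gives $\E\|e_T\|^2+\sum_t\gamma_{t+1}\E\|e_t\|^2\le\nu^2\Sigma_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:e1}
\E\|e_T\|\le\nu\sqrt{\Sigma_2},\qquad\sum_t\gamma_{t+1}\E\|e_t\|\le\nu\sqrt{\Sigma_1\Sigma_2}.
\end{equation}

\paragraph{Case (A).} Let $y$ be the center of the ball, and set
\[
u_t:=\E\big[\|\hS_t-y\|^2-\|Y_t-y\|^2\big]=\E\big[2\ps{Y_t-y}{e_t}+\|e_t\|^2\big].
\]
Then $u_0=0$ and $|u_t|\le2R\,\E\|e_t\|$. By \eqref{eq:ball} and the expression of $X_{t+1}$,
\[
u_{t+1}+2r\E\|\varrho_{t+1}\|\le\E\big[2(1-\gamma)\ps{Y_{t+1}-y}{e_t}+\|e_t\|^2\big]+\gamma^2\nu^2 .
\]
Since $\|(1-\gamma)(Y_{t+1}-y)-(Y_t-y)\|\le2\gamma R$, the right-hand side is at most $u_t+4\gamma R\,\E\|e_t\|+\gamma^2\nu^2$. Summing over $t$ and using \eqref{eq:e1},
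\[
2r\sum_t\E\|\varrho_{t+1}\|\le2R\nu\sqrt{\Sigma_2}\,\big(1+2\sqrt{\Sigma_1}\big)+\nu^2\Sigma_2 .
\]
Inserting this in \eqref{eq:red} proves (A).

\paragraph{Case (B).} The centers of the balls of radius $r$ contained in $\cS$ form a convex set. This set contains $\hS_0$ and $P(\cS)$, hence every $Y_t$. Apply \eqref{eq:ball} with $y=Y_{t+1}$, and then the second inequality of \eqref{eq:e2}:
\[
\E\|e_{t+1}\|^2+2r\E\|\varrho_{t+1}\|\le\E\|e_t\|^2+\gamma^2\nu^2 .
\]
So $2r\sum_t\E\|\varrho_{t+1}\|\le\nu^2\Sigma_2$, and \eqref{eq:red} proves (B). \qed

\section{Proofs of the Lower Bounds}\label{app:lb}

\subsection{Proof of Proposition~\ref{prop:lb1}}

\paragraph{The instance.} Take $\Theta=\cS=\R^2$, $g=0$, $\psi=\frac12\|\cdot\|^2$, $\phi(\theta)=\theta$ and $\mu_i=1/n$. Choose $\varepsilon_i\in\{-1,0,1\}$ with $\sum_i\varepsilon_i=0$ and $\sum_i\varepsilon_i^2\ge n/2$. Set
\[
a:=\frac12\min\Big\{1,\frac1{\gamma T}\Big\},\quad
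A_i:=\begin{pmatrix}a&\varepsilon_i/2\\ \varepsilon_i/2&1/2\end{pmatrix},\quad
f_i(\theta):=\tfrac12\theta^\top A_i\theta,\quad \bar s_i(\theta):=\theta-A_i\theta .
\]
Each $A_i$ has operator norm at most one, so \textsf{MM-1} holds, even for each $f_i$ separately. We have $\map(s)=s$, $\mf_i(s)=-A_is$ and $\mf(s)=-\mathrm{diag}(a,1/2)s$. Thus A\ref{A:lip} and A\ref{A:J} hold with $L=C=\Lambda=1$.

Start from $\hS_0=(a^{-1/2},0)$ and $V_{0,i}=\mf_i(\hS_0)$, so that $\Phi(\hS_0)=a+4\le5$. Each oracle adds an independent symmetric noise $(0,\pm\sigma)$. The compressor returns $(1+\omega)x$ with probability $1/(1+\omega)$, and $0$ otherwise. For these choices, the variance computation in Lemma~\ref{lem:noise} is an equality in each coordinate.

\paragraph{The first coordinate.} Write $\hS_t=(x_t,y_t)$. Then $\E[y_t]=0$. For $t\le T$, we have $\E[x_t]=(1-\gamma a)^tx_0\ge x_0/2$, so $a^2\E[x_t^2]\ge a/4$. If $\gamma T<1$, this gives $\E\|\mf(\hS_\tau)\|^2\ge1/8$ and we are done. Assume from now on that $\gamma T\ge1$.

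\paragraph{The lag of the control variates.} Let $w_{t,i}$ be the second coordinate of $\E[V_{t,i}-\mf_i(\hS_t)]$. Then $w_{0,i}=0$ and
\[
w_{t+1,i}=(1-\alpha)w_{t,i}-\tfrac12\varepsilon_i\gamma a\,\E[x_t].
\]
For $1+\omp\le t\le T$, we have $\sum_{j<t}(1-\alpha)^j\ge(1+\omp)/2$. Hence $|w_{t,i}|\ge|\varepsilon_i|\gamma\sqrt a\,\omp/8$. By Jensen's inequality, the second coordinate of $\xi_{t+1}$ then has second moment at least
\[
\frac{(1+\omp)\sigma^2}n+\frac{\omp}{n^2}\sum_iw_{t,i}^2\ \ge\ v:=\frac{(1+\omp)\sigma^2}{n}+\frac{\omp^3\gamma^2a}{128\,n}.
\]

\paragraph{The second coordinate.} For such $t$, $\E[y_{t+1}^2]\ge(1-\gamma)\E[y_t^2]+\gamma^2v$. Since $\lceil1+\omp\rceil\le T/4$, we obtain $\E[y_t^2]\ge\gamma v(1-e^{-\gamma T/4})\ge\gamma v/5$ for $T/2\le t<T$. These indices make up at least a third of $\{0,\dots,T-1\}$. As $a=1/(2\gamma T)$,
\[
\E\|\mf(\hS_\tau)\|^2\ge\frac a4+\frac{\gamma v}{60}
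\ge c'\Big(\frac1{\gamma T}+\frac{\gamma^2\omp^3}{nT}+\gamma\frac{(1+\omp)\sigma^2}n\Big)
\]
for a universal $c'>0$. For $\gamma\in(0,1]$, we have $1/\gamma+\gamma^2\omp^3/n\ge\max(1,\omp n^{-1/3})$. The first and third terms sum to at least $2\sqrt{(1+\omp)\sigma^2/(nT)}$. The claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:lb2}}

\paragraph{The model.} Take $\Theta=\R^2$, $g=0$, $\phi(\theta)=\theta$ and
\begin{gather*}
\B:=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad\psi(\theta):=\tfrac12\theta^\top\B^{-1}\theta,\\
W(\theta):=\psi(\theta)-\tfrac12\max(\theta_1,0),\qquad\bar s(\theta):=(\tfrac12,0)\,\mathbf 1\{\theta_1\ge0\}.
\end{gather*}
\textsf{MM-1} is the subgradient inequality for $\frac12\max(\theta_1,0)$. Moreover $m(s)=\map(s)=\B s$, so A\ref{A:smooth} and A\ref{A:vmin} hold. Let $u:=(1,1)$, so that $\B u=(-1,3)$. For $x\in(0,1]$, we have $\mf(xu)=-xu$ and $\|\mf(xu)\|_\B^2=2x^2$. At the origin, $\|\mf(0)\|^2_\B=1/4$.

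\paragraph{Case $\gamma\le T^{-2/3}$.} Use the exact oracle and $\hS_0=u$. Then $\|\mf(\hS_t)\|_\B^2=2(1-\gamma)^{2t}\ge1$ for $t\le T^{2/3}/4$. The average over $t<T$ is at least $T^{-1/3}/4$.

\paragraph{Case $\gamma>T^{-2/3}$.} Take $\hS_0=0$ and independent uniform signs $\varepsilon_t$. If $P(\hS_t)=0$, the oracle returns $\varepsilon_{t+1}u$. Otherwise it returns $u$ when $\varepsilon_{t+1}=1$, and $(0,-1)$ when $\varepsilon_{t+1}=-1$. This oracle satisfies A\ref{A:oracle} with $\sigma^2=2$. Like a compressed statistic, it may lie outside $\cS$. By induction, $\hS_t=x_tu$, where
\[
x_{t+1}=\max\{0,(1-\gamma)x_t+\gamma\varepsilon_{t+1}\}\in[0,1].
\]
In particular $x_{t+1}\le(1-\gamma)x_t+\gamma\varepsilon_{t+1}+\gamma\mathbf 1\{x_{t+1}=0\}$. Take expectations and sum over $t\le T-2$:
\[
\gamma\sum_{t=1}^{T-1}\mathbb P(x_t=0)\ge\E[x_{T-1}]+\gamma\sum_{t=0}^{T-2}\E[x_t]\ge\gamma\sum_{t=0}^{T-1}\E[x_t].
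\]
Thus $\E\|\mf(\hS_\tau)\|^2_\B\ge\mathbb P(x_\tau=0)/4\ge\E[x_\tau]/4$.

Let $z_t:=\gamma\sum_{j=1}^t(1-\gamma)^{t-j}\varepsilon_j$. By induction, $x_t\ge\max(z_t,0)$. The variable $z_t$ is symmetric and $\E[z_t^4]\le3(\E[z_t^2])^2$. H\"older's inequality then gives $\E[x_t]\ge\frac12\E|z_t|\ge\frac12(\E[z_t^2]/3)^{1/2}$. Since $\gamma T\ge1$, we have $\E[z_t^2]\ge\frac\gamma2(1-e^{-2\gamma t})\ge\gamma/4$ for $t\ge T/2$. Therefore
\[
\E[x_\tau]\ge\frac{\sqrt\gamma}{12\sqrt3}\ge\frac{T^{-1/3}}{12\sqrt3},
\]
which concludes the proof. \qed

\section{The Assumptions on Examples}\label{app:ex}

\subsection{A non-degenerate metric}

Assume A\ref{A:lip}, A\ref{A:smooth} and A\ref{A:vmin}. Let $\delta:=s'-s$ and $\bar\B_k:=k^{-1}\sum_{j=0}^{k-1}\B(s+j\delta/k)$. Applying A\ref{A:smooth} on $k$ consecutive segments gives $\|m(s')-m(s)-\bar\B_k\delta\|\le C_\star\|\delta\|^2/k$. Moreover,
\[
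\|\bar\B_k\delta\|^2\le v_{\max}\,\delta^\top\bar\B_k\delta,\qquad v_{\min}\|\delta\|^2\le\delta^\top\bar\B_k\delta .
\]
Letting $k\to\infty$ yields $\|m(s')-m(s)\|^2\le v_{\max}J(s,s')$ and $v_{\min}\|\delta\|^2\le J(s,s')$. The map $P$ is Lipschitz with constant $1+\sum_i\mu_iL_i\le1+L$. So A\ref{A:J} holds with $C=v_{\max}$ and $\Lambda=(1+L)^2/v_{\min}$.

\subsection{Strongly convex and quadratic surrogates}\label{app:sc}

Suppose that $U(\cdot,s)$ is $\beta$-strongly convex for every $s\in\cS$. Suppose also that, on $\map(\cS)$, $\phi$ is $l_\phi$-Lipschitz and each $\bar s_i$ is $l_s$-Lipschitz. By \eqref{eq:J}, $J(s,s')\ge\beta\|\map(s')-\map(s)\|^2$. In particular, $\map$ is $(l_\phi/\beta)$-Lipschitz. Hence A\ref{A:lip} and A\ref{A:J} hold with
\[
L_i=1+l_sl_\phi/\beta,\qquad C=l_\phi^2/\beta,\qquad\Lambda=l_s^2/\beta .
\]

For example, let each $\nabla f_i$ be $(1/\rho)$-Lipschitz. Take $\cS=\R^d$, $\psi=\|\cdot\|^2/(2\rho)$, $\phi(\theta)=\theta/\rho$ and $\bar s_i(\theta)=\theta-\rho\nabla f_i(\theta)$. Then $\map=\mathrm{prox}_{\rho g}$, $\beta=l_\phi=1/\rho$ and $l_s=2$. Theorem~\ref{thm:main} applies with $\kappa=2$ and $L_i=3$, for every convex penalty $g$. Since $-\mf(s)/\rho\in\sum_i\mu_i\nabla f_i(\map(s))+\partial g(\map(s))$, it bounds the norm of a subgradient of $W$ at the iterate.

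In this example, A\ref{A:smooth} and A\ref{A:vmin} fail for $g=\|\cdot\|_1$. Soft-thresholding is constant near the origin and is not differentiable at the thresholds. (For proximal maps, Appendix~E.1 of \citet{dfhw} bounds the remainder in A\ref{A:smooth} to first order in $\|s'-s\|$ only.)

\subsection{Dictionary learning: proof of Corollary~\ref{cor:dl}}\label{app:dl}

On $\cS_\eta$, we have $\eta\Id\preceq A+2\eta\Id\preceq(a^2+3\eta)\Id$. So $U(\cdot,s)$ is $\eta$-strongly convex, and $\|\map(s)\|\le\bar\theta$ for some finite $\bar\theta$. On the open set $\{A+2\eta\Id\succ0\}$, the map $m$ is the gradient of the $C^\infty$ convex function
\[
s\mapsto-\min_\theta U(\theta,s)=\tfrac12\mathrm{Trace}\big(M(A+2\eta\Id)^{-1}M^\top\big).
\]
By compactness, A\ref{A:smooth} holds on $\cS_0$ and on $\cS_\eta$, with $\B(s)$ the Hessian of this function.

Let $\theta=\map(s)$. The derivative of $\map$ in a direction $\dot s=(\dot A,\dot M)$ is $\dot\theta=(\dot M-\theta\dot A)(A+2\eta\Id)^{-1}$. Hence
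\[
\|\dot s\|^2_{\B(s)}=\ps{\dot M-\theta\dot A}{\dot\theta}\ge\frac{\|\dot M-\theta\dot A\|^2}{a^2+3\eta}.
\]
For $\dot s=\mf(s)$, the identity $M-\theta A=2\eta\theta$ gives $\dot M-\theta\dot A=-\mathsf g(\theta)$. Therefore
\[
\|\mathsf g(\map(s))\|^2\le(a^2+3\eta)\|\mf(s)\|^2_{\B(s)}\le(a^2+3\eta)v_{\max}\|\mf(s)\|^2 .
\]
The set $\cS_0$ has nonempty interior, so Theorem~\ref{thm:disc}(A) gives (ii). Since $P(\cS_\eta)\subseteq\cS_0$, Theorem~\ref{thm:disc}(B) with $r=\eta$ gives (iii).

For (i), the inner problem is $\lambda_2$-strongly convex. Let $x,x'$ be the codes for two dictionaries $\theta,\theta'$ of norm at most $\bar\theta$. Comparing their optimality conditions gives
\[
\lambda_2\|x'-x\|\le\|(\theta'^\top\theta'-\theta^\top\theta)x-(\theta'-\theta)^\top Z\|\le(2\bar\theta a+z)\|\theta'-\theta\| .
\]
The codes and the data are bounded, so each $\bar s_i$ is Lipschitz on $\map(\cS_0)$, and so is $\phi$. By Section~\ref{app:sc}, A\ref{A:lip} and A\ref{A:J} hold. Theorem~\ref{thm:main} with $\gamma_t=\min(\bar\gamma,T^{-1/2})$ gives (i). \qed

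\end{document}
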